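# Learning Forests and Thin Junction Trees from Incomplete Data: Minimax Rates and Universal Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to learn a distribution on $p$ variables when its unknown graph is a forest, or has treewidth $w$, and values are missing completely at random. Neither positivity nor faithfulness is assumed. If each value is observed with probability $q\ge 1/p$, learning a forest to loss $\epsilon$ takes $p/(q^3\epsilon)$ samples up to logarithmic factors, and a modified Chow-Liu algorithm attains this number. For every fixed $w$ and $q$, we give a polynomial-time algorithm that uses the optimal $p/\epsilon$ samples up to logarithmic factors. To our knowledge, this is new even for complete data. We also show that observing $w+1$ variables at a time gives the rate $n^{-1/2}$ in the sample size $n$, while $2w+1$ are necessary and sufficient for the rate $n^{-1}$. Finally, we obtain a polynomial-time universal code for incomplete data.

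## I. INTRODUCTION

A graphical model describes a joint distribution of many variables by a few small tables [1]. Forests and, more generally, junction trees with small bags are especially useful because they allow exact inference.

We study how to learn such a model from a data frame with $n$ independent rows and $p$ columns, some of whose entries are missing. The graph is unknown. The aim is to approximate the distribution of a complete row to within $\epsilon$ in Kullback-Leibler divergence or squared Hellinger distance. The symbols $\tilde O$ and $\tilde\Theta$ suppress logarithmic factors.

For complete data, Chow and Liu [2] reduced forest learning to a maximum spanning tree problem. Bhattacharyya et al. [3] and Daskalakis and Pan [4] proved that this method needs only $\tilde O(p/\epsilon)$ rows. For treewidth $w\ge2$, maximizing the likelihood is NP-hard [5]. Narasimhan and Bilmes [6] and Chechetka and Guestrin [7] used conditional independence tests instead, with sample bounds of higher degree in $p$ and $1/\epsilon$. The recent algorithms of [8] for networks of bounded in-degree need only $\tilde O(p/\epsilon)$ rows but are inefficient, and their efficient version for chordal models must be given the undirected graph.

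Less is known for incomplete data. Structural EM [9] is a local search. Balov [10] and Bodewes and Scutari [11] proved consistency of scores in which each term is computed from the rows available for it. Suzuki [12] constructed a consistent Chow-Liu algorithm of this kind, studied the associated code, and argued that forests are the right models when values are missing. These works do not determine how many rows are necessary. The finite-sample results of [13], [14] recover the graph under upper and lower bounds on the interaction strengths.

We make no assumption on the parameters. When each entry is observed independently with probability $q$, we prove the following.

1. For $q\ge1/p$, the sample complexity of forests is $\tilde\Theta(p/(q^3\epsilon))$. A forest is specified by pairs of variables, yet the cost is set by how often *triples* are observed.
2. For all fixed $w$ and $q$, the sample complexity of treewidth $w$ is $\tilde\Theta(p/\epsilon)$, and it is attained in polynomial time.

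We also determine how many variables must be observed together. For fixed $p$, the threshold for the rate $1/n$ is exactly $2w+1$.

For forests, our approach is to estimate *differences* of mutual information values on triples and to reconcile them through a system of linear inequalities. The exchange argument in the analysis follows [3]. For junction trees, we start from the local tests of [7] and their observation that dependence between large sets is controlled by dependence between small ones. We add two ingredients. The first is an error bound proportional to the size of the set being split, rather than to $p$; related localization arguments for trees appear in [15]. The second is a recursion on balanced separators [16] that may introduce hidden copies of variables, so that the separators never have to fit into one junction tree.

Section II collects the local estimates. Sections III and IV give the two algorithms. Section V derives the minimax rates, and Section VI treats coding. Section VII states what remains open.

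## II. Local Estimates from Incomplete Data

Let $V=\{1,\dots,p\}$, and let each variable $X^{(i)}$ take $k\ge2$ values. We assume $p\ge3$ and $n\ge2$, use natural logarithms, and put $L=\log(pn)$. The letters $c,C$ denote positive constants that depend only on $k$ and $w\ge1$. For subsets of $V$, we write $P_A$, $H(A|S)$ and $I(A,B|S)$ for marginals, entropies and mutual information values under $P$. The squared Hellinger distance is $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, and $2h^2(P,Q)\le D(P\|Q)$.

A *junction tree* is a tree whose nodes, called bags, are sets covering $V$, such that the bags containing any given variable form a subtree. We say that $P$ has *width at most $w$* if it is a product of nonnegative functions of the bags of a junction tree whose bags have at most $w+1$ elements. Forests are the case $w=1$.

We merge adjacent bags whenever one contains the other. There are then at most $p$ bags, and adjacent bags share at most $w$ variables. Let $G$ be the graph joining variables that share a bag. The factorization implies that different components of $G-S$ are conditionally independent given $X_S$.

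Until Section V, the positions of the missing values are arbitrary and fixed, independently of the values. Let $n(F)$ be the number of rows in which all of $F$ is observed, and let
$$N_r:=\min_{|F|\le r}n(F).$$
A bound with a zero denominator is read as infinite.

For disjoint $A,B,S$ with union $F$, let $I^n(A,B|S)$ be the empirical conditional mutual information on these $n(F)$ rows. Let $\tilde P_F$ be the empirical distribution on the same rows after adding one to every count.

**Proposition 1.** There is $\Lambda=CL^2$ such that, with probability at least $1-1/n$, all disjoint $A,B,S$ whose union $F$ has $|F|\le3w$ and $n(F)\ge1$ satisfy
$$|I^n(A,B|S)-I(A,B|S)|\le \tfrac12 I(A,B|S)+\Lambda/n(F),\tag{1}$$
$$|I^n(A,B|S)-I(A,B|S)|\le \Lambda/\sqrt{n(F)},\tag{2}$$
$$D(P_F\|\tilde P_F)\le\Lambda/n(F).\tag{3}$$

Estimates of this type appear in [3], and Appendix A contains a proof. Sections III and IV work on the event of Proposition 1.

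We will use one standard consequence of the chain rule. Choose acyclic parent sets $A_i$, and let $\hat P$ be the product of the conditionals $\tilde P_{A_i\cup\{i\}}(x_i|x_{A_i})$. Then
$$D(P\|\hat P)\le\Big\{\sum_iH(i)-H(V)-\sum_iI(i,A_i)\Big\}+\sum_iD(P_{A_i\cup\{i\}}\|\tilde P_{A_i\cup\{i\}}).\tag{4}$$
The term in braces vanishes if $P$ factorizes according to the chosen parent sets.

## III. Forest Learning from Incomplete Data

We first illustrate why estimating each mutual information value separately is not enough.

**Example 1.** Let $Y$ be a fair bit. Obtain $X$ and $Z$ from $Y$ by independent flips with probabilities $1/4$ and $n^{-1/2}$. Attaching $X$ to $Z$ rather than to $Y$ costs $I(X,Y)-I(X,Z)$, which has order $n^{-1/2}$.

For fixed $0<q<1$, a constant fraction of the rows contributes to only one of $I^n(X,Y)$ and $I^n(X,Z)$. Their difference therefore also fluctuates on the scale $n^{-1/2}$. By the central limit theorem, the wrong edge is chosen with probability bounded away from zero. The same holds for the consistent weights $K^n$ of [12], which differ from $I^n$ by $O(n^{-1}\log n)$.

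The remedy is the identity
$$I(j,l)-I(i,l)=I(j,l|i)-I(i,l|j).\tag{5}$$
If $j$ lies between $i$ and $l$ in the true forest, the last term is zero, and (1) estimates the difference with an additive error of order $\Lambda/N_3$, up to a constant factor.

We do not know which triples have this form, so we impose a constraint for all of them. Put $\delta_2=\Lambda/\sqrt{N_2}$ and $\delta_3=\Lambda/N_3$. We seek symmetric weights $W$ such that, for all distinct $i,j,l$,
$$|W(i,j)-I^n(i,j)|\le\delta_2,\tag{6}$$
$$W(j,l)-W(i,l)\ge\tfrac12I^n(j,l|i)-2I^n(i,l|j)-3\delta_3.\tag{7}$$
We omit (7) if $N_3=0$. The algorithm has three steps.

1. Find a solution of (6) and (7). If there is none, return the uniform distribution.
2. Compute a spanning tree $\hat E$ of maximum $W$-weight.
3. Root $\hat E$ anywhere and return the distribution $\hat P$ of (4).

Each inequality bounds one unknown or the difference of two. The Bellman-Ford algorithm therefore solves step 1, and the total cost is $O(np^3+p^5)$ operations.

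**Theorem 1.** If $P$ is a forest distribution and $N_2\ge1$, then with probability at least $1-1/n$,
$$D(P\|\hat P)\le CpL^2\min\Big\{\frac1{N_3},\frac1{\sqrt{N_2}}\Big\}.$$

*Proof of Theorem 1:* By (1),
$$I(j,l|i)\ge\tfrac12I^n(j,l|i)-\delta_3,\qquad I(i,l|j)\le2I^n(i,l|j)+2\delta_3 .$$
Together with (2) and (5), this shows that $W=I$ is feasible. Let $W$ be the solution actually found.

Extend the true forest to a spanning tree $E^*$. The term in braces in (4) equals
$$\Gamma:=\sum_{e\in E^*}I(e)-\sum_{f\in\hat E}I(f).$$
By (2) and (6), $|W-I|\le2\delta_2$ on every pair. The maximality of $\hat E$ thus gives $\Gamma\le4p\delta_2$.

Now suppose that $N_3\ge1$ and that $j$ lies on the $E^*$-path from $i$ to $l$. Then $I(i,l|j)=0$, so (1), (5) and (7) give
$$W(j,l)-W(i,l)\ge\tfrac14\{I(j,l)-I(i,l)\}-6\delta_3.\tag{8}$$
This also holds trivially if $i=j$.

By Brualdi's exchange theorem [17], there is a bijection $f\mapsto e(f)$ from $\hat E\setminus E^*$ to $E^*\setminus\hat E$ such that $e(f)$ lies on the $E^*$-path between the ends of $f$. Write $f=\{i,i'\}$ and $e(f)=\{j,j'\}$, where the path visits $i,j,j',i'$ in this order. Apply (8) to compare $\{j,j'\}$ with $\{i,j'\}$, and again to compare $\{i,j'\}$ with $\{i,i'\}$. Adding the results,
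$$W(e(f))-W(f)\ge\tfrac14\{I(e(f))-I(f)\}-12\delta_3 .$$
The sum of the left sides over $f$ is at most zero. Hence $\Gamma\le48p\delta_3$.

By (3), the last sum in (4) is at most $p\Lambda/N_2$, which exceeds neither $p\delta_2$ nor $p\delta_3$. $\square$

## IV. Junction Tree Learning from Incomplete Data

For $w\ge2$, the exchange theorem is no longer available, and we work with separators instead. Fix $r\in\{w+1,2w\}$, assume $N_{w+r}\ge1$, and put $\delta=\Lambda/N_{w+r}$.

For each $S$ with $|S|\le w$, we partition $V\setminus S$ as in [7]. Call a set $A\subseteq V\setminus S$ with $2\le|A|\le r$ *inseparable* if $I^n(A_1,A_2|S)>\delta$ for every split of $A$ into two nonempty parts. Let $\Pi(S)$ be the finest partition in which every inseparable set lies within one block.

For $U\subseteq V\setminus S$, the cost of treating the blocks as independent is
$$T_S(U):=\sum_{B\in\Pi(S)}H(U\cap B|S)-H(U|S).$$
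This is the conditional divergence between the law of $X_U$ and the product of its block marginals. It is therefore nonnegative and nondecreasing in $U$.

**Proposition 2.** Suppose that $P$ has width at most $w$. On the event of Proposition 1, for all such $S$ and $U$:

1. Every block of $\Pi(S)$ lies within a component of $G-S$.
2. If $r=w+1$, then $T_S(U)\le Cp\delta$.
3. If $r=2w$, then $T_S(U)\le C|U|\delta$.

*Proof of Proposition 2:* If $A$ meets two components of $G-S$, it has a split with $I(A_1,A_2|S)=0$. By (1), it is not inseparable. This proves the first claim.

Next, we show by induction that
$$T_S(A)\le4(|A|-1)\delta\qquad(1\le|A|\le r).\tag{9}$$
If $A$ is a singleton or is inseparable, then $T_S(A)=0$. Otherwise, some split has $I^n(A_1,A_2|S)\le\delta$, so $I(A_1,A_2|S)\le4\delta$ by (1). Subadditivity of entropy within each block gives
$$T_S(A)\le T_S(A_1)+T_S(A_2)+I(A_1,A_2|S),$$
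and (9) follows.

Suppose now that the conditional law of $X_{U'}$ given $X_S$ factorizes over a junction tree on $U'$ with bags $F_1,\dots,F_m$. Root this tree, and let $F_j'$ be the intersection of $F_j$ with its parent, empty for the root. Then $H(U'|S)=\sum_jH(F_j|F_j'\cup S)$. For each block $B$, the chain rule gives
$$H(U'\cap B|S)\le\sum_jH\big(F_j\cap B\,\big|\,(F_j'\cap B)\cup S\big).$$
Summing over the blocks and subtracting,
$$T_S(U')\le\sum_j\{T_S(F_j)-T_S(F_j')\}\le\sum_jT_S(F_j).\tag{10}$$

Given $X_S$, the remaining variables factorize over the true junction tree with $S$ deleted from every bag. Thus (9) and (10), with $U'=V\setminus S$, prove the second claim.

For the third claim, we compress this conditional junction tree. For each element of $U$, mark one bag containing it. Take the smallest subtree containing the marked bags, and also mark its nodes of degree at least three. There are now at most $2|U|$ marked bags, joined by fewer than $2|U|$ paths with unmarked interiors. Let $U'\supseteq U$ be the union of the marked bags, and sum out all other variables.

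A branch outside the subtree leaves a function of the bag to which it was attached. Consider next a path $K,K_1,\dots,K_t,K'$ with marked ends and $t\ge1$. A variable of its interior that is not in $K\cup K'$ occurs nowhere else in the subtree. Summing out these variables leaves a function of
$$(K\cap K_1)\cup(K_t\cap K'),$$
which has at most $2w$ elements. Replace the interior of the path by this single bag.

The conditional law of $X_{U'}$ therefore factorizes over a junction tree with at most $4|U|$ bags, each of size at most $2w$. By (9) and (10), $T_S(U)\le T_S(U')\le32w|U|\delta$. $\square$

Weak dependencies may be detected for one $S$ and missed for another, so different partitions $\Pi(S)$ can be hard to assemble into a junction tree on $V$. The following recursion avoids this task. For $U\subseteq V$, the procedure $\mathrm{Fit}(U)$ returns a strictly positive distribution of $X_U$.

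1. If $|U|\le2w$, return $\tilde P_U$.
2. Otherwise, consider all sets $K=\{z_1,\dots,z_s\}\subseteq V$ with $1\le s\le w+1$. A *small block of index $i$* is a block $B$ of $\Pi(K\setminus\{z_i\})$ with $z_i\notin B$ and $|B\cap U|\le|U|/2$. Choose a $K$ whose small blocks cover $U\setminus K$. If there is none, return the uniform distribution.
3. Assign each element of $U\setminus K$ to the small block of least index containing it. This partitions $U\setminus K$ into nonempty pieces $U_1,\dots,U_m$. If $U_j$ comes from a block of index $i$, put $S_j=K\setminus\{z_i\}$.
4. Compute $Q_j=\mathrm{Fit}(U_j\cup S_j)$, and return the marginal on $U$ of
$$\tilde P_K(x_K)\prod_{j=1}^mQ_j(x_{U_j}|x_{S_j}).\tag{11}$$

The estimate is $\hat P=\mathrm{Fit}(V)$, stored as its recursion tree and tables.

It is essential that $K$ need not lie within $U$. The variables of $K\setminus U$ are summed out in step 4, so they act as hidden copies private to that call. A true separator is then available at every call, whatever was chosen earlier. The price is that $\hat P$ need not itself have width $w$.

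**Theorem 2.** If $P$ has width at most $w$, then with probability at least $1-1/n$,
$$D(P\|\hat P)\le\begin{cases}CL^3\,p/N_{3w},&r=2w,\\[2pt] CL^3\,p^2/N_{2w+1},&r=w+1.\end{cases}$$
For fixed $k$ and $w$, the estimate and any of its marginal probabilities can be computed in time polynomial in $n$ and $p$.

*Proof of Theorem 2:* We first show that step 2 succeeds. The true junction tree has a bag $K$ such that every component of $G-K$ contains at most half of $U$ [16]. Such a component lies in the branch toward some adjacent bag $K'$, so its neighbors in $G$ belong to $K\cap K'$. For $z\in K\setminus K'$, it is therefore a component of $G-(K\setminus\{z\})$ that does not contain $z$. By the first claim of Proposition 2, it is a union of small blocks.

Next, we bound the size of the recursion. Put $e(U)=|U|-2w$, and call $U$ *internal* if $e(U)>0$. Its children satisfy
$$e(U_j\cup S_j)\le|U_j|-w\le e(U)/2 .$$
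Hence there are at most $1+\log_2p$ levels of internal calls. The values of $e$ over the internal children sum to at most $e(U)$. For one such child, this follows from the display, and for two or more, from $\sum_j|U_j|\le|U|$. Since $|U|\le(2w+1)e(U)$ for internal calls,
$$\sum_{\text{internal calls}}|U|\le Cp\log p.\tag{12}$$
A call has at most $|U|$ children, so the number of all calls is also at most $Cp\log p$.

We now bound the error of one internal call, for whichever $K$ it chooses. Let $R_i$ be the union of the pieces of index greater than $i$, so that $R_0=U\setminus K$ and $R_s=\emptyset$. Fix $i$ and write $S=K\setminus\{z_i\}$. The pieces of index $i$ lie in distinct blocks of $\Pi(S)$. By steps 2 and 3, the set $R_i\cup\{z_i\}$ meets none of these blocks. Subadditivity of entropy on that set gives
$$\sum_{j\text{ of index }i}H(U_j|S_j)+H(R_i\cup K)-H(R_{i-1}\cup K)\le T_S(R_{i-1}\cup\{z_i\}).$$
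Summing over $i$ and applying Proposition 2,
$$\Delta(U):=H(K)+\sum_jH(U_j|S_j)-H(U\cup K)\le\begin{cases}C|U|\delta,&r=2w,\\ Cp\delta,&r=w+1.\end{cases}\tag{13}$$

Let $\mathcal E(U)=D(P_U\|\mathrm{Fit}(U))$. The divergence from $P_{U\cup K}$ to (11) is the sum of $\Delta(U)$, of $D(P_K\|\tilde P_K)$, and of the conditional divergences of the factors $Q_j$. Marginalization does not increase divergence, and a conditional divergence is at most the joint one. With (3), we obtain
$$\mathcal E(U)\le\Delta(U)+\delta+\sum_j\mathcal E(U_j\cup S_j).$$
Calls that are not internal have $\mathcal E(U)\le\delta$ by (3). Unrolling the recursion and using (12) and (13) gives both bounds.

It remains to consider the running time. The partitions take $O(np^{3w})$ operations, and each call examines $O(p^{w+1})$ sets $K$. To evaluate the probability of a partial assignment under (11), sum over the at most $k^{w+1}$ compatible values of $x_K$. Each term needs two marginal probabilities from each $Q_j$. A call at depth $d\le1+\log_2p$ thus receives at most $(2k^{w+1})^d=p^{O(w\log k)}$ queries. $\square$

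## V. Minimax Rates for Incomplete Data

We now let the set of observed columns be random. We assume that it is independent of the values, is independent and identically distributed across rows, and has a law invariant under permutations of $V$. Let $q_r$ be the probability that $r$ given columns are all observed in a row. Independent observation of entries gives $q_r=q^r$.

Define the minimax risk
$$\mathcal R_w:=\inf_{\hat P}\ \sup_{P\text{ of width at most }w}\mathbb E\,h^2(P,\hat P),$$
where the infimum is over all estimators, with no restriction on their form or running time.

To bound it from below, we extend Example 1 so that its rare flip is spread over many variables.

**Example 2.** All sums here are modulo two. Let $\xi$ and $\nu$ be independent bits equal to one with probabilities $\eta\le1/2$ and $1/4$. Let $M=(M_1,\dots,M_w)$ be uniform subject to $\sum_iM_i=\xi$. Let $Y_1,\dots,Y_w$ be independent fair bits, and put $Z_i=Y_i+M_i$. Define two distributions of $(X,Y,Z,M)$ by
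$$P_0:\ X=\nu+\sum_iY_i,\qquad\qquad P_1:\ X=\nu+\sum_iZ_i .$$
They differ by interchanging $Y$ and $Z$.

For $w=1$, we omit $M_1$ from the variables, and both distributions are chains. For $w\ge2$, $P_0$ factorizes over the path of bags
$$\{X,Y_1,\dots,Y_w\},\quad\{Y_i,\dots,Y_w,M_1,\dots,M_i\}\quad(i=1,\dots,w),$$
with the triple $\{Y_i,Z_i,M_i\}$ attached to the $i$th of the latter bags. In both cases, $P_0$ and $P_1$ have width at most $w$.

**Proposition 3.** In Example 2, $\eta/8\le h^2(P_0,P_1)\le\eta/7$. The squared Hellinger distance between the two laws of an incomplete row is at most
$$3^w\Big(\frac{q_{2w+1}\,\eta}{7}+\frac{q_{w+1}\,\eta^2}{4}\Big).\tag{14}$$

*Proof of Proposition 3:* The law of $(Y,Z,M)$ is the same under $P_0$ and $P_1$. The conditional laws of $X$ agree if $\xi=0$, and are Bernoulli with parameters $1/4$ and $3/4$ otherwise. Thus $h^2(P_0,P_1)=\eta(1-\sqrt3/2)$.

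For an incomplete row, $h^2$ is the average of its values over the observed sets. It is zero if $X$ is missing. Otherwise, there are three cases.

1. For some $i$, both $Y_i$ and $Z_i$ are missing. Given $M$ and the other triples, $Y_i$ is a fair bit. Hence $X$ is a fair bit independent of the other observed values under both laws, and the distance is zero.
2. Case 1 does not occur, and in some triple only $Y_i$ or only $Z_i$ is observed. By symmetry, suppose it is $Y_i$. Reveal all the other triples, which cannot decrease the distance. The vector $(Y,(M_j)_{j\ne i})$ is independent of $\xi$. Given this vector, $X+\sum_jY_j$ is Bernoulli with parameter $1/4$ under $P_0$ and $1/4+\eta/2$ under $P_1$. Hence $h^2\le\eta^2/4$.
3. At least two variables of every triple are observed. Then $h^2\le h^2(P_0,P_1)\le\eta/7$.

By the union bound, cases 2 and 3 have probabilities at most $3^wq_{w+1}$ and $3^wq_{2w+1}$. $\square$

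Combining this construction with the algorithms gives the main result.

**Theorem 3.** For $p\ge3w+1$,
$$c\min\Big\{1,\frac p{nq_{2w+1}},\frac p{\sqrt{nq_{w+1}}}\Big\}\le\mathcal R_w\le CL^3\min\Big\{1,\frac p{nq_{3w}},\frac{p^2}{nq_{2w+1}},\frac p{\sqrt{nq_{w+1}}}\Big\}.$$

*Proof of Theorem 3:* The lower bound follows from independent copies of Example 2; see Appendix B.

For the upper bound, we use Theorem 2 and one further estimator. Maximize $\sum_iI^n(i,A_i)$ over all acyclic parent sets with $|A_i|\le w$, which is the unpenalized score of [10]. Since $P$ factorizes according to one such choice, (2), (3) and (4) give $D(P\|\hat P)\le3p\Lambda/\sqrt{N_{w+1}}$. For $w=1$, Theorem 1 attains this order in polynomial time.

By Chernoff's inequality, $N_r\ge nq_r/2$ except with probability $p^re^{-nq_r/8}$. If the claimed upper bound is less than one and $C$ is large, the term attaining the minimum has $nq_r\ge CL^3$. The exceptional probability is then at most $1/n$. Since $h^2\le\min\{1,D\}$, the exceptional events add at most $2/n$ to the risk, which is absorbed in the bound. $\square$

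The two sides agree up to logarithmic factors in each of the following settings.

1. **Forests, under every missingness law above.** Since $3w=2w+1$ for $w=1$,
$$\mathcal R_1=\tilde\Theta\big(\min\{1,\ p/(nq_3),\ p/\sqrt{nq_2}\}\big).$$
If $q_r=q^r$ and $q\ge1/p$, the number of rows needed for a small loss $\epsilon$ is $\tilde\Theta(p/(q^3\epsilon))$.
2. **Every width, at every fixed missing rate.** If $q_r=q^r$ for a fixed $q>0$, the number of rows needed is $\tilde\Theta(p/\epsilon)$, and Theorem 2 attains it in polynomial time.
3. **Every width, for fixed $p$.** For example, if each row shows $r$ uniformly chosen columns,
$$\mathcal R_w=\begin{cases}\Theta(1),&r\le w,\\ \tilde\Theta(n^{-1/2}),&w+1\le r\le2w,\\ \tilde\Theta(n^{-1}),&r\ge2w+1.\end{cases}$$

## VI. Universal Coding of Incomplete Data

Suppose that the encoder and decoder know the positions of the missing values. Let $H_{\rm obs}$ be the conditional entropy of the observed values of a row given those positions.

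This benchmark differs from that of [12], which deletes the edges at a missing vertex and so treats its neighbors as independent. For three identical fair bits, the expression in [12] is $3q-2q^2$ bits. The true value is $H_{\rm obs}=1-(1-q)^3$ bits, which is smaller by $q^2(1-q)$.

Because the marginals of our estimate can be computed, it can drive an arithmetic coder that approaches $H_{\rm obs}$.

**Theorem 4.** Under the assumptions of Section V, with $p\ge3w$ and $q_{3w}>0$, there is a polynomial-time sequential code whose length $\ell$, in nats, satisfies
$$\frac{\mathbb E\,\ell}{n}-H_{\rm obs}\le\frac{CpL^4}{nq_{3w}}$$
for every $P$ of width at most $w$.

*Proof of Theorem 4:* Encode the first $t_0=\min\{n,\lceil CL/q_{3w}\rceil\}$ rows with the uniform distribution, at a cost of at most $t_0p\log k$.

For $t\ge t_0$, compute the estimate $\hat P_t$ of Theorem 2 from the first $t$ rows, with $r=2w$, taking it to be uniform if $N_{3w}=0$. Put $Q_t=(1-1/n)\hat P_t+k^{-p}/n$, and encode row $t+1$ with the marginal of $Q_t$ on its observed columns. By data processing, the expected excess length for this row is at most $\mathbb E\,D(P\|Q_t)$.

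We always have
$$D(P\|Q_t)\le\min\{D(P\|\hat P_t)+2/n,\ \log n+p\log k\}.$$
By Theorem 2 and Chernoff's inequality, $D(P\|\hat P_t)\le CpL^3/(tq_{3w})$ with probability at least $1-2/t$. Hence $\mathbb E\,D(P\|Q_t)\le CpL^3/(tq_{3w})$. Summing over $t$ and adding the constant overhead of arithmetic coding proves the claim. $\square$

## VII. Concluding Remarks

Suzuki [12] proposed forests as models that remain tractable when values are missing. We have determined the statistical cost of that proposal and extended it to every bounded treewidth. There are three main findings.

1. A fixed missing rate changes the sample complexity by at most logarithmic factors, even for polynomial-time algorithms.
2. For forests, the price of observing entries with probability $q\ge1/p$ is $q^{-3}$, rather than the $q^{-2}$ suggested by counting pairs.
3. Marginals on $w+1$ variables identify a model of width $w$, but the rate $1/n$ requires $2w+1$ variables to be observed together.

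Two questions remain for $w\ge2$. When $p$ is large and $q$ is small, our bounds place the exponent of $1/q$ between $2w+1$ and $3w$, and we have not closed this gap. Also, the estimate of Theorem 2 uses hidden variables, and we do not claim an efficient algorithm whose output has width $w$ on the original variables.

## Appendix A: Proof of Proposition 1

Fix $A,B,S$, and put $N=n(F)$, $m=k^{3w}$ and $I=I(A,B|S)$. Let $\bar P$ be the empirical distribution of the $N$ rows, and write $D_J=D(\bar P_J\|P_J)$ for $J\subseteq F$. By the method of types [18], for $u\ge1$,
$$D_F\le\frac{m\log(n+1)+u}{N}\tag{15}$$
except with probability $e^{-u}$.

Define
$$\zeta=\log\frac{P(X_A,X_B|X_S)}{P(X_A|X_S)P(X_B|X_S)},$$
and let $\bar\zeta$ be its sample mean. Expanding the logarithms gives
$$I^n(A,B|S)-\bar\zeta=(D_F-D_{A\cup S})-(D_{B\cup S}-D_S).$$
Both brackets lie in $[0,D_F]$, so
$$|I^n(A,B|S)-\bar\zeta|\le D_F.\tag{16}$$

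We have $\mathbb E\zeta=I$ and $\mathbb Ee^{-\zeta}\le1$. Also $\mathbb Ee^{\zeta}\le m$, because $e^\zeta\le1/P(X_F)$. With $\varphi(y)=e^y-1-y$, it follows that $\mathbb E\varphi(-\zeta)\le I$.

Put $b=2\log(mn)\ge2$, and let $|\lambda|\le1/b$. We bound $\varphi(\lambda z)$ on three ranges.

1. If $z\le0$, the power series gives $\varphi(\lambda z)\le\lambda^2\varphi(-z)$.
2. If $0\le z\le b$, then $\varphi(\lambda z)\le\lambda^2z^2$ and $\varphi(-z)\ge z^2/(2+z)$. Hence $\varphi(\lambda z)\le2b\lambda^2\varphi(-z)$.
3. If $z>b$, then $\varphi(\lambda z)\le e^{z/2}\le e^z/(mn)$.

Consequently,
$$\log\mathbb Ee^{\lambda(\zeta-I)}\le\mathbb E\varphi(\lambda\zeta)\le2b\lambda^2I+1/n .$$
For $0<\theta\le1/2$, take $\lambda=\pm\theta/(2b)$. Since $N\le n$, Markov's inequality gives
$$|\bar\zeta-I|\le\theta I+\frac{2b(u+1)}{\theta N}\tag{17}$$
except with probability $2e^{-u}$.

We use (17) with $\theta=1/2$ and with $\theta=1/(2\sqrt N)$. There are at most $(4p)^{3w}$ choices of $(A,B,S)$, so for $u=CL$ the total exceptional probability is at most $1/n$. Now (15), (16), (17) and $I\le\log m$ imply (1) and (2).

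For (3), note that $\tilde P_F$ is a mixture of $\bar P$ and the uniform distribution, with weight at most $m/N$ on the latter. The triangle inequality for $h$ gives
$$h^2(P_F,\tilde P_F)\le2h^2(P_F,\bar P)+2h^2(\bar P,\tilde P_F)\le D_F+2m/N .$$
Moreover, $P_F/\tilde P_F\le n+m$. For $0\le y\le n+m$, we have the elementary inequality
$$y\log y-y+1\le C\log(n+m)\,(\sqrt y-1)^2 .$$
Substituting $y=P_F/\tilde P_F$ and averaging under $\tilde P_F$ yields $D(P_F\|\tilde P_F)\le CL\,h^2(P_F,\tilde P_F)$. By (15), this is at most $CL^2/N$. $\square$

## Appendix B: Proof of the Lower Bound in Theorem 3

We use Assouad's method [19]. In Example 2, choose
$$\eta=\frac1{4\cdot3^w}\min\Big\{1,\frac1{nq_{2w+1}},\frac1{\sqrt{nq_{w+1}}}\Big\}.$$
Then $n$ times (14) is at most $1/28+1/64<1/8$. Put $\gamma=h^2(P_0,P_1)\ge\eta/8$ and $g=\lfloor p/(3w+1)\rfloor$.

For $\sigma\in\{0,1\}^g$, let $P_\sigma$ be the product of $P_{\sigma_1},\dots,P_{\sigma_g}$ on disjoint sets of columns, with the remaining columns constant. Each $P_\sigma$ has width at most $w$. If $\sigma$ and $\sigma'$ differ in $d$ places, concavity in $d$ gives
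$$h^2(P_\sigma,P_{\sigma'})=1-(1-\gamma)^d\ge\frac dg\{1-(1-\gamma)^g\}\ge\frac d{2g}\min\{1,g\gamma\}.\tag{18}$$

Suppose that $d=1$. Given the observed positions, the common factors do not affect the Hellinger distance. By Proposition 3 and subadditivity over rows, the two laws of the whole data frame have $h^2\le1/8$. Their total variation distance is therefore at most $\sqrt{2h^2}\le1/2$. Under the uniform prior on $\sigma$, any guess of a coordinate of $\sigma$ is wrong with probability at least $1/4$.

Given an estimator $\hat P$, let $P_{\hat\sigma}$ be the member of the family nearest to it in $h$. The triangle inequality gives $h^2(P_\sigma,\hat P)\ge h^2(P_\sigma,P_{\hat\sigma})/4$. The expected number of wrong coordinates of $\hat\sigma$ is at least $g/4$. By (18),
$$\mathcal R_w\ge\tfrac1{32}\min\{1,g\eta/8\},$$
which is the claimed bound. $\square$
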